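# For Most Large Underdetermined Systems, Reaching the Dual Ball Takes 2 log\* n Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries, where $m/n\to\tau>1$. The linear program dual to $\ell_1$-minimization has feasible set $B=\{\xi:\|\Phi^{\mathsf T}\xi\|_\infty\le1\}$. Donoho's proof that $\ell_1$-minimization finds sparse solutions moves a scaled sign pattern into $B$ by an iterative algorithm. We ask how many stages that algorithm takes, and whether any method is faster. It takes $\log^*n+O(1)$ stages, and the iterated logarithm is intrinsic: *using only products with $\Phi$ and $\Phi^{\mathsf T}$, one can move a given vector of norm $O(\sqrt n)$ to a nearly closest point of $B$ with $2\log^*n+O(1)$ products, and finding any point of $B$ of norm $\epsilon\sqrt n$ requires $2\log^*n-O(1)$.* If the method must work for every input at once, the answer becomes $(2+o(1))\log_2\log n$. The lower bounds hold for all adaptive randomized algorithms. The proofs use Gaussian conditioning, restricted isometries, and a hidden chain of sparse correlations.

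## 1 Introduction

A large matrix is seldom handled entry by entry. One multiplies it by a vector, does something cheap to the result, and multiplies again. For a well-conditioned problem, a bounded number of products gives any fixed accuracy in mean square. A system of inequalities asks for more, since a point that violates one constraint in a million is still infeasible. Removing violations at a geometric rate would take about $\log n$ products.

Such a system lies at the center of Donoho's proof [11] that the minimal $\ell_1$-norm solution of $y=\Phi x$ is the sparsest whenever a sufficiently sparse solution exists. The proof starts from a small multiple of a sign pattern and repeatedly projects away the constraints of the dual program that are in danger of being violated. The analysis in [11] allows $O(\log n)$ stages. A parenthetical remark there reports that simulations often stop after one, two, or three.

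We ask what the true number is, and whether it belongs to the algorithm or to the problem. There are two answers.

- For one given input, the number of stages is the iterated logarithm $\log^*n$, up to an additive constant. No method can manage with fewer than two products per level of that logarithm, again up to an additive constant.
- For all inputs simultaneously, the best possible number of products is asymptotic to $2\log_2\log n$.

### 1.1 Background: Repairing Violated Constraints

Iterative repair has been used many times. Candès and Tao [7] built dual certificates with it, and Lyubarskii and Vershynin [15] used it to compute Kashin representations. Both constructions work for all inputs and are shown to contract geometrically, which gives $O(\log n)$ stages. Related corrections are applied to random linear programs by Bakhshi, Ostrowski, and Tikhomirov [3] and, under a restricted isometry hypothesis, by Abdalla, Vershynin, and Zou [2].

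For a single input one can spend fresh rows of the matrix at each stage. This idea underlies Gross's golfing scheme [12] and the majority algorithm of Kim and Roche [13], which finds a sign vector satisfying random inequalities in $O(\log\log n)$ rounds. Abbe, Li, and Sly [1] treat symmetric constraints. Our algorithms take the truncation step from [15] and the fresh rows from [12, 13].

Lower bounds on the number of products are known for principal components [16], linear systems [9], and packing and covering programs [10]. We know of none for the present problem, in which both the conditioning and the accuracy are fixed.

### 1.2 This Paper's Contributions

We lower the upper bounds from $\log\log n$ to $\log^*n$ for one input, and from $\log n$ to $\log\log n$ for all inputs. Our algorithms reach a nearly closest point of the dual ball, with no smallness assumption on the input. We prove matching lower bounds, including the leading constants. For one input we also determine the effect of parallelism: making $n^{0.99}$ products at a time saves only a bounded number of rounds.

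The conditioning method goes back to the adapted coordinates of [11] and to Bolthausen [4]. Tower recursions are familiar from parallel load balancing [14]. Our second lower bound follows Simchowitz, El Alaoui, and Recht [16] in bounding the information gained from a query by its overlap with a hidden vector.

Section 2 states the results, and Section 3 collects tools. Section 4 counts the stages of Donoho's algorithm. Section 5 gives the fast algorithms, and Sections 6 and 7 prove the lower bounds. Section 8 returns to $\ell_1$-minimization.

## 2 Overview

Throughout, $\Phi=[\phi_1\cdots\phi_m]$ has independent $N(0,1/n)$ entries and $m/n\to\tau\in(1,\infty)$. The *dual ball* is
$$B=\{\xi\in\mathbb R^n:|\langle\phi_i,\xi\rangle|\le1,\ i=1,\dots,m\}.$$
Unmarked norms are Euclidean or operator norms. We write $P_V$ for the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$. "With high probability" means with probability tending to 1, and $n$ is always assumed large. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$, and $\log^*x=\min\{k:\mathrm{tow}(k)\ge x\}$.

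The algorithm of [11, Section 5.2] starts from $\xi_0=\epsilon\sigma$ with $\sigma\in\{\pm1\}^n$. It sets
$$I_\ell=\{i:|\langle\phi_i,\xi_\ell\rangle|>1-2^{-\ell-1}\},\qquad J_\ell=I_0\cup\dots\cup I_\ell,$$
and takes for $\xi_{\ell+1}$ the component of $\xi_0$ orthogonal to $\{\phi_i:i\in J_\ell\}$. It stops, at a point of $B$, at the first stage $\ell^*$ for which $I_{\ell^*}$ is empty.

**THEOREM 2.1 (Stage count)** *There is $\epsilon_0(\tau)>0$ with the following property. If $0<\epsilon<\epsilon_0$ and $\sigma$ is independent of $\Phi$, then with high probability*
$$\log^*n-C(\epsilon,\tau)\le\ell^*\le\log^*n+1,\qquad\|\xi_{\ell^*}-\xi_0\|\le3\epsilon^4\sqrt n.$$

To compare this with other methods we need a model of computation and a goal.

**DEFINITION 2.2** An algorithm of *depth* $r$ and *width* $q$ works in $r$ rounds. In each round it submits at most $q$ vectors. It receives $\Phi u$ for each submitted $u\in\mathbb R^m$ and $\Phi^{\mathsf T}v$ for each submitted $v\in\mathbb R^n$. Its queries and output are arbitrary measurable functions of its input, the earlier answers, and an independent random seed. At width 1, the depth is the number of *products*.

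**DEFINITION 2.3** A *$\delta$-embedding* of $\xi_0$ is a point $\xi\in B$ with
$$\|\xi-\xi_0\|\le\operatorname{dist}(\xi_0,B)+\delta\sqrt n.$$

Feasibility is thus required exactly, and closeness only approximately. Our main results follow.

**THEOREM 2.4 (Individual embedding)** *Fix $K,\delta,\epsilon>0$. There is $C=C(K,\delta,\epsilon,\tau)$ such that the following hold for every sequence of widths $1\le q\le n$ and for inputs independent of $\Phi$.*

*(a) Some algorithm of width $q$ and depth $2\log^*(n/q)+C$, given $\xi_0$ with $\|\xi_0\|\le K\sqrt n$, returns a $\delta$-embedding of $\xi_0$ with high probability.*

*(b) For any algorithm of width $q$ and depth at most $2\log^*(n/q)-C$, the probability of returning a point of $B$ of norm at least $\epsilon\sqrt n$ tends to 0.*

**THEOREM 2.5 (Simultaneous embedding)**

*(a) Fix $K,\delta>0$. There is a deterministic algorithm using $2\log_2\log n+C(K,\delta,\tau)$ products which, with high probability, returns a $\delta$-embedding of every $\xi_0$ with $\|\xi_0\|\le K\sqrt n$.*

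*(b) Fix $0<\epsilon<\epsilon_0$, and consider any algorithm using at most $2\log_2\log n-7\log_2\log\log n$ products. With high probability there is a sign pattern $\sigma$ with $\operatorname{dist}(\epsilon\sigma,B)\le5\epsilon^2\sqrt n$ on which it fails: the probability over its seed that it returns a point of $B$ within $\epsilon\sqrt n/2$ of the input $\epsilon\sigma$ is $o(1)$.*

The output can also be made an exact multiple of a sign pattern.

**PROPOSITION 2.6** *Let $0<\epsilon<\epsilon_0$, and let $\sigma\in\{\pm1\}^n$ be independent of $\Phi$. With high probability, $2\log^*n+2$ products suffice to find $\sigma'\in\{\pm1\}^n$ that differs from $\sigma$ in at most $3\epsilon^2n$ places and has $\epsilon\sigma'\in B$.*

*Remark 2.7.* By Theorem 2.4(b), Proposition 2.6 is optimal up to an additive constant. This determines the number of products needed to solve the symmetric binary perceptron with a wide margin.

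*Remark 2.8.* The main theorem of [11] concerns unit-norm columns, and the embedding algorithm is analyzed there after passing to Gaussian ones. The algorithms of Theorems 2.4(a) and 2.5(a) carry over to unit-norm columns, since one can multiply the columns by independent $\chi_n/\sqrt n$ variables. We prove the lower bounds only for Gaussian columns.

### 2.1 Geometric Intuition

A ray in a random direction leaves $B$ at distance about $\sqrt{n/(2\log m)}$. Points of $B$ of norm $\epsilon\sqrt n$ therefore lie in special directions, which have to be learned.

Suppose the current point violates $\rho n$ constraints by a constant amount. Since $\|\Phi\|$ is bounded, it must still travel a distance of order $\sqrt{\rho n}$. One product, applied to the vector of violations, shows which way to go. A second reveals the side effects of going there.

### 2.2 Analytic Intuition

To the constraints not involved, the move looks like fresh Gaussian noise of variance about $\rho$. The fraction of violations therefore evolves as $\rho\mapsto e^{-c/\rho}$, and it reaches $1/n$ after about $\log^*n$ steps.

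An adversary who chooses the input after seeing $\Phi$ can also choose the signs of the $\rho n$ violations. This is enough freedom to focus a fraction $\rho$ of the energy of the move on a few other constraints. The recursion becomes $\rho\mapsto\rho^2$, which takes $\log_2\log n$ steps.

### 2.3 Proof Outline

Both upper bounds begin with a bounded number of gradient steps, which make the violations small in mean square (Lemma 5.1). They then follow one of the two recursions (Lemmas 5.2 and 5.3).

For the first lower bound, we measure the part of the final output that lies in directions not yet explored. Two rounds can shrink it by at most one level of the tower. For the second, we plant a chain of sparse vectors in which repairing one link violates the next. The chain leaves the law of $\Phi$ almost unchanged (Lemma 7.1), and each link costs two products (Lemma 7.2).

## 3 Controlling the Randomness

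### 3.1 Singular Values

Put $\omega(x)=\Lambda\sqrt{x\log(e/x)}$ for $0<x\le1$. Call a matrix $\Psi$ with $m$ columns *regular* if $\|\Psi\|\le\Lambda$ and its column submatrices obey
$$\|\Psi_S^{\mathsf T}\Psi_S-I\|\le\omega(|S|/n),\qquad1\le|S|\le n.$$

**LEMMA 3.1** *There is $\Lambda=\Lambda(\tau)\ge1$ such that, for $n/2\le n'\le n$, an $n'\times m$ matrix with independent $N(0,1/n')$ entries is regular with high probability.*

PROOF: By [8], the singular values of a fixed $s$-column submatrix lie within $\sqrt{s/n'}+t$ of 1, except with probability $2e^{-n't^2/2}$. Take $n't^2=4s\log(em/s)$, and sum over the at most $(em/s)^s$ submatrices of each size. □

### 3.2 Adaptive Conditioning

Let $X$ have $n$ independent $N(0,\Sigma/n)$ rows, with $\Sigma$ positive definite. Suppose $X$ has been applied to vectors spanning $U$, and $X^{\mathsf T}$ to vectors spanning $V$, all chosen adaptively. Let the columns of $O$ be an orthonormal basis of $U$, and put
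$$H=O(O^{\mathsf T}\Sigma O)^{-1}O^{\mathsf T},\qquad\Sigma_U=\Sigma-\Sigma H\Sigma.$$

**LEMMA 3.2** *Condition on the queries and answers so far.*

*(a) For a unit vector $v\perp V$, the vector $X^{\mathsf T}v$ is Gaussian with mean $\Sigma H(XP_U)^{\mathsf T}v$ and covariance $\Sigma_U/n$. In particular, if $\Sigma=I$, then $P_U^\perp X^{\mathsf T}v\sim N(0,P_U^\perp/n)$.*

*(b) For a unit vector $u\perp U$, the vector $P_VXu$ is known, and $P_V^\perp Xu$ is Gaussian with mean $P_V^\perp(XP_U)H\Sigma u$ and covariance $(u^{\mathsf T}\Sigma_Uu)P_V^\perp/n$.*

PROOF: Given the past, each new answer is a fixed linear function of $X$. By induction, the conditional law of $X$ is its original law conditioned on $XP_U$ and $P_VX$, with $U$ and $V$ regarded as fixed. Rotate $\mathbb R^n$ so that $V$ is a coordinate subspace. The remaining rows are independent, and each is conditioned only on its component in $U$. Both statements are now the formulas of Gaussian regression. □

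### 3.3 Towers

Given a constant $\nu_0$, define
$$\nu_{k+1}=\min\{\exp(\nu_k^{1/10}),\sqrt n\},$$
and let $k^*$ be the first index with $\nu_{k^*}=\sqrt n$.

**LEMMA 3.3** *There is $\nu_*(\tau)\ge20^{20}$ such that the following hold if $\nu_0\ge\nu_*$.*

*(a) For $k<k^*$ we have $\nu_k^{1/20}\ge\max\{\mathrm{tow}(k),20\cdot2^k\}$. Also $k^*\le\log^*n$, and $\sum_{j=k}^{k^*}\nu_j^{-a}\le3\nu_k^{-a}$ for $a\ge1/20$.*

*(b) If $Z_1,\dots,Z_m$ are independent standard Gaussians and $k<k^*$, then*
$$P\Big\{\sum_iZ_i^21_{\{|Z_i|>\nu_k^{1/16}\}}>n/\nu_{k+1}\Big\}\le2n^{-1/2}.$$

PROOF: Before the cap is reached, $Y_k=\nu_k^{1/20}\ge20$ obeys $Y_{k+1}=\exp(Y_k^2/20)\ge e^{Y_k}\ge2Y_k$. This gives (a).

For large $\nu_*$, the first two moments of each summand in (b) are at most $\exp(-\nu_k^{1/8}/4)\le1/(4\tau\nu_{k+1})$. The sum therefore has mean and variance at most $n/(2\nu_{k+1})$. Apply Chebyshev's inequality. □

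In the other direction we use the elementary bound
$$P\{Z>t\}\ge e^{-2t^2},\qquad t\ge1,\tag{3.1}$$
and the following observation.

**LEMMA 3.4** *If $A,x_0\ge1$ and $x_{k+1}=e^{Ax_k}$, then $\log^*x_k\le k+\log^*(2Ax_0)$.*

PROOF: Since $2A\le e^{Ax_k}$, we have $2Ax_{k+1}\le e^{2Ax_k}$. □

## 4 Counting the Stages

We prove Theorem 2.1. Put $\nu_0=\epsilon^{-8}$. Here and later, $\epsilon_0$ is taken small enough for the estimates in which it is used. In particular, $\nu_0\ge\nu_*$ and $\omega(12/\nu_0)\le1/2$.

### 4.1 The Increments

Let $d_\ell=\xi_{\ell-1}-\xi_\ell$. The vectors $d_1,\dots,d_\ell,\xi_\ell$ are mutually orthogonal. Hence the projection of $\xi_\ell$ onto $\operatorname{span}(\xi_0,\dots,\xi_{\ell-1})$ is $\lambda_\ell\xi_{\ell-1}$, where $\lambda_\ell=\|\xi_\ell\|^2/\|\xi_{\ell-1}\|^2\le1$. The remainder has squared norm $\lambda_\ell\|d_\ell\|^2$.

The vector $\xi_\ell$ is determined by the products $\Phi^{\mathsf T}\xi_j$, $j<\ell$, and the columns $\Phi e_i$, $i\in J_{\ell-1}$. So Lemma 3.2(a) gives
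$$\langle\phi_i,\xi_\ell\rangle=\lambda_\ell\langle\phi_i,\xi_{\ell-1}\rangle+\alpha_\ell Z_i^\ell\quad(i\notin J_{\ell-1}),\qquad\alpha_\ell^2=\lambda_\ell\|d_\ell\|^2/n,\tag{4.1}$$
where the $Z_i^\ell$ are independent standard Gaussians, independent of the past. We supply auxiliary independent Gaussians wherever (4.1) leaves $Z_i^\ell$ undefined.

### 4.2 The Upper Bound

Put $E_\ell=\sum_{i\in I_\ell}\langle\phi_i,\xi_\ell\rangle^2$, so that $E_\ell\ge|I_\ell|/4$. With high probability all of the following hold:

- $\Phi$ is regular.
- $E_0\le\epsilon^8n$. This is the law of large numbers, since the $\langle\phi_i,\xi_0\rangle$ are independent $N(0,\epsilon^2)$.
- For each $k<k^*$, the sum in Lemma 3.3(b) formed from $Z^{k+1}$ is at most $n/\nu_{k+1}$.
- $\|Z^{k^*+1}\|_\infty\le n^{1/32}$.

Suppose $1\le\ell\le k^*+1$ and $E_j\le n/\nu_j$ for all $j<\ell$. Then $J=J_{\ell-1}$ has at most $12n/\nu_0$ elements. The vector $d_\ell$ lies in the range of $\Phi_J$, and $\Phi_J^{\mathsf T}d_\ell=\Phi_J^{\mathsf T}\xi_{\ell-1}$ has squared norm $E_{\ell-1}$. By regularity,
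$$\tfrac23E_{\ell-1}\le\|d_\ell\|^2\le2E_{\ell-1}.\tag{4.2}$$
In particular, $\alpha_\ell^2\le2/\nu_{\ell-1}$.

If $i\in I_\ell$, then $i\notin J$, and (4.1) forces $\alpha_\ell|Z_i^\ell|>2^{-\ell-1}$. By Lemma 3.3(a),
$$|Z_i^\ell|>2^{-\ell-2}\nu_{\ell-1}^{1/2}\ge\nu_{\ell-1}^{1/16},\qquad|\langle\phi_i,\xi_\ell\rangle|\le1+\alpha_\ell|Z_i^\ell|\le|Z_i^\ell|.$$
For $\ell\le k^*$ this gives $E_\ell\le n/\nu_\ell$, which continues the induction. For $\ell=k^*+1$ it shows that $I_\ell$ is empty. Thus $\ell^*\le\log^*n+1$, and
$$\|\xi_{\ell^*}-\xi_0\|^2=\sum\|d_\ell\|^2\le6\epsilon^8n.$$

### 4.3 The Lower Bound

On the same event $\lambda_\ell\ge1/2$, so (4.2) gives $\alpha_\ell^2\ge|I_{\ell-1}|/(12n)$. With high probability $|I_0|\ge n/x_0$ for some constant $x_0(\epsilon)\ge1$. Define $x_\ell=e^{26x_{\ell-1}}$.

Suppose $|I_{\ell-1}|\ge n/x_{\ell-1}$. An index outside $J_{\ell-1}$ enters $I_\ell$ if $Z_i^\ell$ has the sign of $\langle\phi_i,\xi_{\ell-1}\rangle$ and modulus above $\sqrt{12x_{\ell-1}}$. There are at least $n/2$ such indices. By (3.1), they meet this condition independently with probability at least $e^{-24x_{\ell-1}}\ge4/x_\ell$. Chernoff's bound gives $|I_\ell|\ge n/x_\ell$, except with probability $e^{-n/(4x_\ell)}$.

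With high probability, then, the algorithm continues as long as $x_\ell\le\sqrt n$. By Lemma 3.4, this covers $\log^*n-C$ stages. □

## 5 Fast Embeddings

Let $\eta_t$ denote soft thresholding, $\eta_t(w)_i=\operatorname{sgn}(w_i)(|w_i|-t)_+$. Thus $\eta_1(\Phi^{\mathsf T}\xi)$ is the vector of violations. We need three lemmas.

**LEMMA 5.1 (Coarse embedding)** *Fix $K,\delta,\kappa>0$. Let $\|\Psi\|\le\Lambda$ and $\|\xi_0\|\le K\sqrt n$, and let $B_\Psi$ be the dual ball of $\Psi$. A bounded number of products yields $\xi$ with*
$$\|\xi-\xi_0\|\le\operatorname{dist}(\xi_0,B_\Psi)+\delta\sqrt n,\qquad\|\eta_1(\Psi^{\mathsf T}\xi)\|^2\le\kappa n.$$

**LEMMA 5.2 (Simultaneous repair)** *For each $\delta\in(0,1)$ there is $\kappa>0$ with the following property. If $\Psi$ is regular and $\|\eta_1(\Psi^{\mathsf T}\xi^0)\|^2\le\kappa n$, then $2\lceil\log_2\log n\rceil$ products yield $\xi$ with $\|\Psi^{\mathsf T}\xi\|_\infty\le1+\delta$ and $\|\xi-\xi^0\|\le\delta\sqrt n$.*

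For the third lemma, reserve disjoint sets of rows $R_0,\dots,R_{k^*}$ of sizes $n_k=\lfloor n\nu_k^{-1/4}\rfloor$. Their union $R$ has at most $3n\nu_0^{-1/4}$ elements.

**LEMMA 5.3 (Individual repair)** *Fix $t>0$, $\epsilon\in(0,1]$, and $\nu_0\ge\max\{\nu_*,\epsilon^{-8}\}$. Let $\xi^0$ vanish on $R$ and depend only on the rows of $\Phi$ outside $R$. Suppose $\|\eta_t(\Phi^{\mathsf T}\xi^0)\|^2\le n/\nu_0$ with high probability. Then an algorithm of width $q$ and depth $2\log^*(n/q)+2$ fills the coordinates in $R$ with values $\pm\epsilon$ so that, with high probability, the result obeys $\|\Phi^{\mathsf T}\xi\|_\infty\le t+3\nu_0^{-1/16}$.*

We first deduce the upper bounds of Section 2. It is enough to obtain an error $O(\delta\sqrt n)$ with a constant depending only on $K$.

PROOF OF THEOREM 2.5(a): Apply Lemma 5.1, then Lemma 5.2, and divide by $1+\delta$. This works for every input whenever $\Phi$ is regular. □

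PROOF OF THEOREM 2.4(a): By rotation invariance we may assume that $\xi_0$ is a multiple of $e_1$ and that $1\notin R$. Let $B_R$ be the set of points of $B$ that vanish on $R$. We claim that, if $\nu_0$ is a large constant, then with high probability
$$\operatorname{dist}(\xi_0,B_R)\le\operatorname{dist}(\xi_0,B)+O(\delta\sqrt n).\tag{5.1}$$

The point $\xi^*$ of $B$ closest to $\xi_0$ has norm at most $K\sqrt n$, and its law is invariant under rotations fixing $e_1$. So $\|\xi^*_R\|^2\le2K^2|R|$ with high probability. Setting these coordinates to zero creates violations of squared norm at most $2\Lambda^2K^2|R|$. For large $\nu_0$, these two quantities are below $\delta^2n$ and $\kappa n$ respectively, with $\kappa$ as in Lemma 5.2.

Let $\Phi'$ consist of the rows outside $R$, and put $c=\sqrt{n/(n-|R|)}\le\sqrt2$. With high probability $c\Phi'$ is regular. Apply Lemma 5.2 to this matrix and to $\xi^*_{R^{\mathsf c}}/c$, and multiply the result by $c/(1+\delta)$. This gives a point of $B_R$ within $O(\delta\sqrt n)$ of $\xi^*$, which proves (5.1).

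The algorithm runs Lemma 5.1 on $\Phi'$ with $\kappa=1/\nu_0$, then runs Lemma 5.3 with $t=\epsilon=1$, and finally divides by $1+3\nu_0^{-1/16}$. For large $\nu_0$, the last two steps move the point by $O(\delta\sqrt n)$. □

PROOF OF PROPOSITION 2.6: Take $\nu_0=\epsilon^{-8}$ and $t=1/2$, and let $\xi^0$ equal $\epsilon\sigma$ outside $R$. The entries of $\Phi^{\mathsf T}\xi^0$ are independent Gaussians of variance at most $\epsilon^2$, so Lemma 5.3 applies for small $\epsilon$. We have $|R|\le3\epsilon^2n$ and $t+3\sqrt\epsilon\le1$. □

### 5.1 Proof of Coarse Embedding

Put $\lambda=K^2/\kappa$ and
$$F(\xi)=\|\xi-\xi_0\|^2+\lambda\|\eta_1(\Psi^{\mathsf T}\xi)\|^2.$$
This function is 2-strongly convex. Its gradient $2(\xi-\xi_0)+2\lambda\Psi\eta_1(\Psi^{\mathsf T}\xi)$ costs two products and is $2(1+\lambda\Lambda^2)$-Lipschitz. Each step of gradient descent therefore multiplies $F-\min F$ by at most $1-(1+\lambda\Lambda^2)^{-1}$.

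We have $F(0)\le K^2n$ and $\min F\le\operatorname{dist}(\xi_0,B_\Psi)^2$. After a bounded number of steps from 0, both $F\le K^2n$ and $F\le\operatorname{dist}(\xi_0,B_\Psi)^2+\delta^2n$ hold. These imply the two conclusions. □

### 5.2 Proof of Simultaneous Repair

Put $t_k=1+\delta(1-2^{-k-1})$ and $g_k=t_{k+1}-t_k=\delta2^{-k-2}$. Iterate
$$z_k=\eta_{t_k}(\Psi^{\mathsf T}\xi^k),\qquad\xi^{k+1}=\xi^k-\Psi z_k.$$
Let $\rho_k=\max\{\|z_k\|_0,\|z_k\|^2\}/n$, so that $\rho_0\le4\kappa/\delta^2$. If $z_k=0$ we are done, so assume $\rho_kn\ge1$.

With $w=(I-\Psi^{\mathsf T}\Psi)z_k$ we have
$$\Psi^{\mathsf T}\xi^{k+1}=(\Psi^{\mathsf T}\xi^k-z_k)+w,$$
and the entries of the first term are bounded by $t_k$. Hence $z_{k+1}$ is supported in $S'=\{i:|w_i|>g_k\}$ and is dominated there by $|w|$. If $\rho_k\le1/3$, regularity gives
$$\|w_S\|^2\le\omega(3\rho_k)^2\rho_kn\qquad\text{whenever }|S|\le\lceil\rho_kn\rceil.$$
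If also $\omega(3\rho_k)<g_k$, this forces $|S'|<\rho_kn$, and we may take $S=S'$. Therefore
$$\frac{\rho_{k+1}}{\rho_k}\le\frac{\omega(3\rho_k)^2}{g_k^2}\le A4^k\rho_k\log\frac1{\rho_k},\qquad A=\frac{48\Lambda^2}{\delta^2},\tag{5.2}$$
provided the last expression is less than 1.

Put $h_k=2^k+h(k+2)$, with the constant $h$ so large that $A4^kh_k\le e^{h(k+1)}$ for all $k$. Choose $\kappa$ so that $\rho_0\le e^{-h_0}$. If $\rho_k\le e^{-h_k}$, then (5.2) applies and gives
$$\rho_{k+1}\le e^{h(k+1)-2h_k}=e^{-h_{k+1}}.$$
Once $2^k\ge\log n$ we have $\rho_k<1/n$, so $z_k=0$. The total displacement is at most $\Lambda\sqrt n\sum_ke^{-h_k/2}$, which is below $\delta\sqrt n$ for large $h$. □

### 5.3 Proof of Individual Repair

Put $t_k=t+\sum_{j<k}\nu_j^{-1/16}$. Step $k$ starts from a vector $\xi^k$ that vanishes on $R_k\cup\dots\cup R_{k^*}$ and does not depend on those rows. Assume inductively that
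$$z=\eta_{t_k}(\Phi^{\mathsf T}\xi^k)\quad\text{obeys}\quad\|z\|^2\le n/\nu_k.$$
One product gives $z$. Let $u=z/\|z\|$, or $u=e_1$ if $z=0$. A second product gives the restriction $a$ of $\Phi u$ to $R_k$; its other entries are ignored.

Given the past, $a\sim N(0,I/n)$. Except with probability $O(n^{-1/2})$, we have $\|a\|_\infty\le n^{-1/3}$ and
$$\epsilon\|a\|_1\ge\frac{\epsilon n_k}{2\sqrt n}\ge\sqrt{n/\nu_k}\ge\|z\|.$$
Start from $d=\epsilon\operatorname{sgn}(a)$ and flip its entries one at a time until $\langle a,d\rangle\le\|z\|$. Then $|\langle a,d\rangle-\|z\||\le2n^{-1/3}$. Set $\xi^{k+1}=\xi^k-d$.

The components orthogonal to $u$ of the rows in $R_k$ are independent of $d$. So for a fresh standard Gaussian vector $Z\in\mathbb R^m$,
$$\Phi^{\mathsf T}d=\langle a,d\rangle u+\alpha(Z-\langle Z,u\rangle u),\qquad\alpha=\|d\|/\sqrt n\le\nu_k^{-1/8}.$$
Except with probability $O(n^{-1/2})$, both $\|Z\|_\infty$ and $|\langle Z,u\rangle|$ are at most $\log n$. Then
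$$\Phi^{\mathsf T}\xi^{k+1}=(\Phi^{\mathsf T}\xi^k-z)-\alpha Z+\beta u,\qquad|\beta|\le3\nu_k^{-1/8}\log n,$$
and the entries of the first term are bounded by $t_k$.

For $k<k^*$ we use Lemma 3.3(b) and the fact that soft thresholding is a contraction. Except with probability $2n^{-1/2}$,
$$\|\eta_{t_{k+1}}(\Phi^{\mathsf T}\xi^{k+1})\|\le\alpha\Big(\sum_iZ_i^21_{\{|Z_i|>\nu_k^{1/16}\}}\Big)^{1/2}+|\beta|\le\sqrt{n/\nu_{k+1}}.$$
This continues the induction. For $k=k^*$ we have
$$\alpha\|Z\|_\infty+|\beta|\le4n^{-1/16}\log n\le\nu_{k^*}^{-1/16}.$$
The final vector therefore obeys $\|\Phi^{\mathsf T}\xi\|_\infty\le t_{k^*+1}\le t+3\nu_0^{-1/16}$. The exceptional probabilities sum to $o(1)$.

It remains to count rounds. Put $k_1=\log^*(n/q)$. If $k_1\ge k^*$, the $2(k^*+1)$ rounds above are within the bound. Otherwise, after $k_1$ steps the unused rows number at most $3n\nu_{k_1}^{-1/4}\le q$. One round reads them all, another computes $\Phi^{\mathsf T}\xi^{k_1}$, and the remaining steps need no queries. □

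## 6 Other Algorithms Do No Better

We prove Theorem 2.4(b). The key fact is that nothing in a known low-dimensional space can cancel fresh noise.

**LEMMA 6.1** *Let $x\ge1$ and $p=e^{-8x}$. Let $W\subset\mathbb R^m$ be a fixed subspace of dimension at most $d$, and let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^m$. There is an absolute constant $c>0$ such that, if $d\le cp^4m$, the following holds with probability at least $1-e^{-mp^2/8}$. Every vector*
$$w+\sum_a\alpha_ag_a,\qquad w\in W,\quad\|\alpha\|^2\ge1/x,$$
*has at least $mp/2$ entries of modulus at least 2.*

### 6.1 Analysis of an Arbitrary Algorithm

Fix the input and the seed, and let $\xi$ be the output. Append a round that queries $\Phi^{\mathsf T}\xi$, and pad to an even number $2k$ of rounds. With $N=n/q$, we have $k\le\log^*N-C/2+1$. Within each round, regard the products with $\Phi^{\mathsf T}$ as answered first.

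Let $V_j$ be the span of the vectors submitted to $\Phi^{\mathsf T}$ in the first $2j$ rounds. Let $W_j$ be spanned by $\Phi^{\mathsf T}V_j$ and the vectors submitted to $\Phi$ in the first $2j+1$ rounds. The space $W_j$ is determined at the end of round $2j$, and its dimension is at most $d=2kq$.

Orthonormalize the queries to $\Phi^{\mathsf T}$ in rounds $2j+1$ and $2j+2$, in order, against $V_j$. Call the results $v_1,v_2,\dots$. When any of these is answered, every vector to which $\Phi$ has been applied lies in $W_j$. By Lemma 3.2(a),
$$\sqrt n\,\Phi^{\mathsf T}v_a\in g_a+W_j,\tag{6.1}$$
where the $g_a$ are independent standard Gaussian vectors, independent of the first $2j$ rounds. We use auxiliary randomness for their components in $W_j$ and to extend the list to $d$ vectors.

Choose $A\ge64$ with $e^{A-16}\ge2\Lambda^2$. Put $x_0=\max\{1,\epsilon^{-2}\}$ and $x_{j+1}=e^{Ax_j}$. If $C$ is large, Lemma 3.4 gives $\log^*x_k\le\log^*N-2$, and hence $x_k\le\log N$. Also $N$ is large, since $\log^*N\ge C/2$. So for $j<k$,
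$$d\le\frac{2n\log^*N}N\le\frac{cm}{\log N}\le cm\,e^{-64x_j}.$$
Lemma 6.1 therefore applies to $W_j$ with $x=2x_j$ and $p\ge1/\log n$. With high probability its conclusion holds for all $j<k$, and $\|\Phi\|\le\Lambda$.

On this event, suppose that $\xi\in B$ and $\|\xi\|\ge\epsilon\sqrt n$. We claim that
$$\|P_{V_j}^\perp\xi\|^2\ge n/x_j,\qquad0\le j\le k.\tag{6.2}$$
This holds for $j=0$. Assume it for some $j<k$. If $\|P_{V_{j+1}}^\perp\xi\|^2\ge n/(2x_j)$, it holds for $j+1$. Otherwise,
$$P_{V_{j+1}}\xi=P_{V_j}\xi+\sqrt n\sum_a\alpha_av_a,\qquad\|\alpha\|^2\ge1/(2x_j).$$
By (6.1) and Lemma 6.1, the vector $\Phi^{\mathsf T}P_{V_{j+1}}\xi$ has at least $\frac m2e^{-16x_j}$ entries of modulus at least 2. All entries of $\Phi^{\mathsf T}\xi$ have modulus at most 1. Hence
$$\Lambda^2\|P_{V_{j+1}}^\perp\xi\|^2\ge\|\Phi^{\mathsf T}P_{V_{j+1}}^\perp\xi\|^2\ge\tfrac m2e^{-16x_j},$$
which gives (6.2) for $j+1$. But $\xi\in V_k$, contradicting (6.2) for $j=k$. □

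### 6.2 Proof of Lemma 6.1

For fixed $(w,\alpha)$, the entries are independent, and by (3.1) each has modulus at least 2 with probability at least $p$. Let $\Xi$ be the supremum over $(w,\alpha)$ of the expected number of such entries minus the actual number. We must show that $\Xi\le mp/2$.

Given the $g_a$, all our vectors lie in a space of dimension at most $2d$. The sets on which they are at least 2 form a class of VC dimension at most $2d$, and so do the sets on which they are at most $-2$. By Sauer's lemma, at most $(em/d)^{4d}$ sets of large entries occur.

Symmetrization over the $m$ independent coordinates, followed by the maximal inequality for Rademacher sums [5], gives
$$E\,\Xi\le C_0\sqrt{md\log(em/d)}\le mp/4,$$
where $C_0$ is absolute and $c$ is small. Changing one coordinate of all the $g_a$ changes $\Xi$ by at most 1. The bounded differences inequality gives $P\{\Xi>mp/2\}\le e^{-mp^2/8}$. □

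## 7 Hard Sign Patterns

We prove Theorem 2.5(b). In this section, $C$ denotes constants depending only on $\tau$.

### 7.1 A Hidden Chain

Put
$$L=\lfloor\log_2\log n-3\log_2\log\log n\rfloor,\qquad\theta=L^{-2}.$$
The algorithm makes at most $2L-1$ products. Define $\gamma_0=\theta$, $\rho_1=\theta^4$, and
$$\gamma_\ell^2=\theta^3\rho_\ell,\qquad\rho_{\ell+1}=\gamma_\ell^2\rho_\ell/4\qquad(\ell\ge1).$$
Then $\sum\gamma_\ell\le2\theta$ and $\theta^3\rho_\ell/4=(\theta^7/4)^{2^{\ell-1}}$. In particular,
$$L\log(L/\rho_L)=o(\log n).\tag{7.1}$$

Choose $L$ disjoint blocks of $\lfloor m/L\rfloor$ column indices. Put $s_\ell=\lfloor\rho_\ell n\rfloor\ge\rho_\ell n/2$. Inside block $\ell$, choose $s_\ell$ disjoint groups of a common size at least $1/(2L\rho_\ell)$. Let $z_\ell$ have one nonzero entry $\pm s_\ell^{-1/2}$ in each of these groups, with all positions and signs uniform and independent. Add a coordinate numbered 0, and put $z_0=e_0$. The vectors $z_0,\dots,z_L$ are orthonormal.

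In the *planted model*, given $z=(z_\ell)$, the matrix $X=[a\ \ \Phi]$ has independent $N(0,\Sigma/n)$ rows, where
$$\Sigma=I+\sum_{\ell=0}^{L-1}\gamma_\ell(z_\ell z_{\ell+1}^{\mathsf T}+z_{\ell+1}z_\ell^{\mathsf T}).\tag{7.2}$$
The input is $\epsilon\sigma$ with $\sigma=\operatorname{sgn}(a)$. We also give the algorithm the column $a$ itself.

Next we construct a vector that detects success. Define $D_0=D_1=1$ and $D_{\ell+1}=D_\ell-\gamma_{\ell-1}^2D_{\ell-1}$, so that $0<D_\ell\le1$. Put
$$\zeta=\sum_{\ell=0}^L\frac{(-1)^\ell D_\ell}{\gamma_0\cdots\gamma_{\ell-1}}z_\ell.$$
The recursion makes the coefficients of $z_0,\dots,z_{L-1}$ in $\Sigma\zeta$ vanish. Since $\sqrt{\rho_\ell}/(\gamma_0\cdots\gamma_{\ell-1})=2^{1-\ell}\theta$ for $\ell\ge1$, we obtain
$$\|\zeta-e_0\|_1\le2\theta\sqrt n,\qquad\Sigma\zeta=\lambda z_L\ \text{ with }\lambda^2\le1/\rho_L,\qquad\zeta^{\mathsf T}\Sigma\zeta\le1/\rho_L.\tag{7.3}$$

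**LEMMA 7.1** *The total variation distance between the law of $\Phi$ in the planted model and its original law tends to 0.*

**LEMMA 7.2** *In the planted model, the output $\xi$ of any algorithm making at most $2L-1$ products obeys $|\langle X^{\mathsf T}\xi,\zeta\rangle|\le\|\xi\|/10$ with high probability.*

PROOF OF THEOREM 2.5(b): Work first in the planted model. Given $z$, regress each entry of $a$ on the corresponding row of $\Phi$, and rescale the residual to a vector $a'\sim N(0,I/n)$. It is independent of $(\Phi,z)$, and each $a_i'$ has correlation at least $\sqrt{1-2\theta^2}$ with $a_i$. So with high probability $\sigma$ and $\operatorname{sgn}(a')$ differ in $o(n)$ places. By Lemma 7.1, we may apply Proposition 2.6 to $\operatorname{sgn}(a')$. This gives $\operatorname{dist}(\epsilon\sigma,B)\le5\epsilon^2\sqrt n$ with high probability.

We also have $\|a\|\to1$ and $\|a\|_1/\sqrt n\to\sqrt{2/\pi}$ in probability. So with high probability, every $\xi\in B$ within $\epsilon\sqrt n/2$ of $\epsilon\sigma$ obeys, by (7.3),
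$$\langle X^{\mathsf T}\xi,\zeta\rangle\ge\langle a,\xi\rangle-2\theta\sqrt n\ge\epsilon\|a\|_1-\tfrac12\epsilon\sqrt n\|a\|-2\theta\sqrt n\ge\epsilon\sqrt n/5.$$
Such a point has norm at most $\frac32\epsilon\sqrt n$. By Lemma 7.2, the algorithm returns one with probability $o(1)$.

Let $p(\Phi)$ be the least success probability among sign patterns with $\operatorname{dist}(\epsilon\sigma,B)\le5\epsilon^2\sqrt n$, or 1 if there are none. We have shown that $Ep(\Phi)\to0$ in the planted model. By Lemma 7.1, the same holds under the original law. □

### 7.2 Proof of Lemma 7.1

We use the second moment method for covariance testing, as in [6]. Given $z$, the rows of $\Phi$ have covariance $(I+Z\Gamma Z^{\mathsf T})/n$. Here $Z=[z_1\cdots z_L]$, and $\Gamma$ is symmetric tridiagonal with zero diagonal and off-diagonal entries $\gamma_1,\dots,\gamma_{L-1}$.

Let $z'$ be an independent copy of $z$, and put $r_\ell=\langle z_\ell,z_\ell'\rangle$ and $Q=\operatorname{diag}(r_\ell)$. A Gaussian integral shows that the likelihood ratio of the planted law to the original law has second moment
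$$E\det(I-\Gamma Q\Gamma Q)^{-n/2}.$$
It suffices to show that this tends to 1.

The matrix $\Gamma Q$ has the same eigenvalues as $M=|Q|^{1/2}\Gamma|Q|^{1/2}\operatorname{sgn}(Q)$, and
$$\|M\|_F^2=2\sum_{\ell=1}^{L-1}\gamma_\ell^2|r_\ell r_{\ell+1}|\le\tfrac12.$$
Expanding the logarithm gives $-\log\det(I-M^2)\le2\|M\|_F^2$. The second moment is therefore at most $E\exp(n\|M\|_F^2)$.

The variable $S_\ell=s_\ell r_\ell$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is at most $v_\ell=2L\rho_\ell^2n$, and $v_\ell\le s_\ell$. Put
$$Y_\ell=\min\{S_\ell^2/v_\ell,\ |S_\ell|\}\ge s_\ell r_\ell^2.$$
The $Y_\ell$ are independent. Bernstein's inequality gives $P\{Y_\ell>t\}\le2e^{-t/4}$, so $Ee^{Y_\ell/8}\le3$.

Considering separately the cases $|S_\ell|\ge v_\ell$ and $|S_\ell|<v_\ell$, we get
$$\theta^3|S_\ell r_{\ell+1}|\le\theta Y_\ell+\theta^5v_\ell r_{\ell+1}^2\le\theta(Y_\ell+Y_{\ell+1}).$$
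The last step uses $\theta^5v_\ell=8L\theta^2\rho_{\ell+1}n\le\theta s_{\ell+1}$. Since $n\gamma_\ell^2\le2\theta^3s_\ell$, it follows that $n\|M\|_F^2\le8\theta\sum Y_\ell$. By Jensen's inequality, the second moment is at most $3^{64\theta L}$, which tends to 1. □

### 7.3 Proof of Lemma 7.2

Regard all products as products with $X$, and regard $a=Xe_0$ as the answer to a query at time 0. Fix the seed. Append the query $X^{\mathsf T}\xi$, and orthonormalize the queries of each kind.

Let $\mathcal T_t$ be the transcript through time $t$. Let $U_t$ be the span of the vectors submitted to $X$ through time $t$. For $t\ge1$, this space is determined by $\mathcal T_{t-1}$. We make the algorithm halt as soon as $\|XP_{U_t}\|>2\Lambda$. With high probability this never happens.

For $0\le\ell<L$, define the overlaps and conditional mutual informations
$$\Omega_{t,\ell}=n\sum_{j>\ell}E\|P_{U_t}z_j\|^2,\qquad\mathcal I_{t,\ell}=I(z_{>\ell};\mathcal T_t\mid z_{\le\ell}).$$
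Both vanish at $t=0$.

*Overlap requires information.* For a fixed unit vector $u$, and given the support of $z_j$, the variable $\sqrt{s_j}\langle u,z_j\rangle$ is a Rademacher sum of variance at most 1. Hence $E\exp(s_j\langle u,z_j\rangle^2/4)\le\sqrt2$.

If $u$ depends on $\mathcal T_t$ and $j>\ell$, the variational formula for relative entropy [5] gives
$$E\langle u,z_j\rangle^2\le\frac4{s_j}\big(I(z_j;\mathcal T_t)+1\big)\le\frac4{s_j}(\mathcal I_{t,\ell}+1).$$
Summing over $j$ and over an orthonormal basis of $U_{t+1}$, we obtain
$$\Omega_{t+1,\ell}\le CL^2\rho_L^{-1}(\mathcal I_{t,\ell}+1).\tag{7.4}$$

*Information requires overlap.* Let $\ell\ge1$. Obtain $\Sigma'$ from (7.2) by keeping only the terms with coefficients $\gamma_0,\dots,\gamma_{\ell-1}$. It depends only on $z_{\le\ell}$. So $\mathcal I_{t,\ell}$ is at most the expected relative entropy of the law of $\mathcal T_t$ under $\Sigma$ with respect to its law under $\Sigma'$. We bound this one query at a time, by the chain rule.

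Put $\Delta=\Sigma-\Sigma'$. Then $\|\Delta\|_F\le1$, and every subspace $U$ satisfies
$$\|\Delta P_U\|^2\le\sum_{j\ge\ell}\|P_Uz_j\|^2,\qquad\|P_U\Delta P_U\|^2\le\sum_{j>\ell}\|P_Uz_j\|^2.\tag{7.5}$$
Both $\Sigma$ and $\Sigma'$ have spectrum in $[1/2,2]$, as do their Schur complements. For Gaussians on a common affine space, with means $\mu,\mu'$ and covariances $S/n,S'/n$ where $S,S'$ have such spectra, the relative entropy is at most
$$C\big(n\|\mu-\mu'\|^2+\|S-S'\|_F^2\big).$$

Consider a product with $X^{\mathsf T}$ at a time at most $t$. The current space $U$ lies in $U_{t-1}$. In Lemma 3.2(a), the matrix $\Sigma H$ is a Lipschitz function of $\Sigma P_U$ in operator norm. Also $\Sigma_U$ is a Lipschitz function of $\Sigma$ in Frobenius norm, and $\|XP_U\|\le2\Lambda$. This query contributes at most $C(n\|\Delta P_{U_{t-1}}\|^2+1)$.

Consider a product $Xu$ at a time at most $t$. In Lemma 3.2(b), both $H\Sigma u$ and $u^{\mathsf T}\Sigma_Uu$ are Lipschitz functions of the compression of $\Sigma$ to $U+\mathbb Ru\subset U_t$. This query contributes at most $Cn\|P_{U_t}\Delta P_{U_t}\|^2$.

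Summing and using (7.5) gives
$$\mathcal I_{t,\ell}\le CL(1+\Omega_{t-1,\ell-1}+\Omega_{t,\ell}),\qquad t,\ell\ge1.\tag{7.6}$$

*Two products per link.* With $A=CL^3/\rho_L$, inequalities (7.4) and (7.6) give
$$\Omega_{1,\ell}\le A\quad(\ell\ge0),\qquad\Omega_{t+1,\ell}\le A(1+\Omega_{t-1,\ell-1}+\Omega_{t,\ell})\quad(t,\ell\ge1).$$
By induction on $t$, we have $\Omega_{t,\ell}\le(3A)^t$ whenever $t\le2\ell+1$. Taking $\ell=L-1$ and using (7.1),
$$E\|P_{U_{2L-1}}z_L\|^2\le n^{-1+o(1)}.$$

Finally, let $v$ be one of the at most $2L$ orthonormal vectors submitted to $X^{\mathsf T}$. Condition on $z$ and the past. By Lemma 3.2(a) and (7.3), the variable $\langle X^{\mathsf T}v,\zeta\rangle$ has variance at most $1/(\rho_Ln)$ and mean
$$\lambda\,z_L^{\mathsf T}H(XP_U)^{\mathsf T}v.$$
This mean has modulus at most $4\Lambda\rho_L^{-1/2}\|P_Uz_L\|$. Therefore
$$E\sum_v\langle X^{\mathsf T}v,\zeta\rangle^2\le n^{-1+o(1)}.$$
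Unless the algorithm has halted, $\xi$ lies in the span of these vectors. The lemma follows from the Markov and Cauchy–Schwarz inequalities. □

## 8 Linear Programming Interpretation

By duality,
$$\operatorname{val}(y)=\min\{\|x\|_1:\Phi x=y\}=\max\{\langle y,\xi\rangle:\xi\in B\}.$$
A point of $B$ thus certifies that no solution of $y=\Phi x$ has a small $\ell_1$-norm. Up to an additive constant, a crude certificate costs as many products as a nearly optimal one.

**THEOREM 8.1** *Fix $\beta\in(0,1)$, and let $y\ne0$ be independent of $\Phi$. There is $C=C(\beta,\tau)$ such that $2\log^*n+C$ products suffice to find, with high probability, a point $\xi\in B$ with $\langle y,\xi\rangle\ge\beta\operatorname{val}(y)$. With $2\log^*n-C$ products, the probability of finding one tends to 0.*

PROOF: After rotating and scaling, we may assume $y\in\{\pm1\}^n$. With high probability, Proposition 2.6 gives $\operatorname{val}(y)\ge cn$ for a constant $c>0$. Any acceptable $\xi$ then has norm at least $\beta c\sqrt n$, so Theorem 2.4(b) gives the lower bound.

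Since $\tau>1$, the least singular value of $\Phi^{\mathsf T}$ is bounded below with high probability [8]. Hence $B$ lies in a ball of radius $b\sqrt n$ for a constant $b$. Let $\xi^*$ attain $\operatorname{val}(y)$, and let $\xi$ be a $\delta$-embedding of $Ky$, where $\delta\le K$. Then
$$\|\xi-Ky\|^2\le\|\xi^*-Ky\|^2+3K\delta n.$$
Expanding the squares gives
$$\langle y,\xi\rangle\ge\operatorname{val}(y)-\Big(\frac{b^2}{2K}+\frac{3\delta}2\Big)n.$$
Take $K$ large and $\delta$ small, and apply Theorem 2.4(a). □
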